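# A Short Proof of a Corrected Collapse Theorem for Semi-open LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-open language model hides some of its layers, and an attacker tries to recover them. The main theorem of Huang et al. (2024) claims a transition depth in an infinitely deep attention model: a random recovery error before that depth makes all output tokens identical, while a later error need not. We show that this theorem is **false as stated**, so it has no proof at full strength. We then prove a corrected version from one averaging lemma and one symmetry. If the convex hull of the input tokens avoids the origin, the output tokens become identical. If the tokens form a nonzero configuration symmetric about the origin, they never do. Both statements hold for all uniformly bounded victim weights, all recovered weights and every positive relative depth of the hidden layer. For each victim, collapse also holds for almost every input, provided that the number of tokens is at most the width or is large relative to the weight bound. A three-token example shows that this proviso cannot simply be dropped.

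## 1 Introduction

Vendors who deploy a large language model on a customer's hardware can keep only part of it in secure memory. They must therefore decide which layers to hide. Huang et al. (2024) recommend the bottom layers. They support this choice with experiments and with their Theorem 1, which claims that recovery fails whenever the hidden layer lies before a transition layer.

Their proof uses three lemmas, eigenvector expansions, the Perron–Frobenius theorem, an extremal choice of weights and a null-set argument. No simplification of it can preserve the statement, because two opposite tokens already give a counterexample.

In this paper, we correct the statement and prove it directly. Up to a factor of two, each layer replaces the tokens by weighted averages of themselves. Their convex hull therefore shrinks to a point, and no recovered layer can move a token outside that hull. Our contributions are as follows:

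- We refute the original statement. We prove both of its conclusions after two amendments: for collapse, the origin must eventually lie outside the hull of the victim's tokens, and for non-collapse, we may choose the input. (see Section 4.1)
- We show that, for each victim, the hull condition holds for almost every input if the number of tokens is at most the width or is large relative to the weight bound. (see Section 4.2)
- We rule out two milder repairs. With two tokens, no input domain makes both original conclusions true. With three tokens and large weights, deleting a null set of inputs is not enough. (see Section 4.3)

## 2 Related Works

**Transition Layers.** The model and the claim are due to Huang et al. (2024). The published version (Huang et al., 2025) replaces "identical rows" by "rank one", and we refute that statement as well. We know of no independent proof or earlier correction.

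**Rank Collapse.** Dong et al. (2021) proved collapse results for attention without residual connections. Our Lemma 1 combines two known ideas. The rescaling and the nested convex hulls appear in Geshkovski et al. (2023), also in discrete time. The contraction is the classical Doeblin–Dobrushin estimate (Dobrushin, 1956). Wu et al. (2024) apply such estimates to attention with bounded, layer-dependent weights, and Biccari et al. (2026) apply them to the residual factors $\frac12(I+P)$.

**Input Geometry.** Half-space conditions are used for tokens on the sphere by Geshkovski et al. (2025) and Wu et al. (2024). Both note that such conditions hold generically when there are no more tokens than dimensions. Antipodal configurations obstruct consensus in related models (Altafini, 2026; arXiv:2612.46652, Appendix E). Our Proposition 1 adapts the standard invariant-cone argument of stable manifold theory. We prove everything that we use from these sources.

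## 3 Preliminaries

### 3.1 Security Threat: Recovery of a Hidden Layer

**Victim Model.** The rows of a nonzero matrix $X\in\mathbb R^{n\times d}$, with $n\ge2$, are the tokens. A layer with weights $K,Q\in\mathbb R^{d\times d_Q}$ computes

$$\varphi(X)=(I+P(X))X,\qquad P(X)=\operatorname{softmax}S(X),\qquad S(X)=\frac{XQK^\top X^\top}{\sqrt{d_Q}\,\|X\|^2}.$$

The softmax acts on rows. The source leaves the norm $\|X\|$ unspecified, and we allow either the spectral or the Frobenius norm. A *victim* is a sequence of layers $\varphi_1,\varphi_2,\dots$ with $\|K_i\|_2,\|Q_i\|_2\le D$, where $D>0$. Its states are $X_0=X$ and $X_k=\varphi_k(X_{k-1})$.

**Recovered Model.** Fix $\alpha\in(0,1]$ and a layer $\hat\varphi$ with recovered weights $\hat K,\hat Q$ of any size. At depth $L$, this layer replaces layer $m=\lceil\alpha L\rceil$:

$$\hat f_L=\varphi_L\circ\cdots\circ\varphi_{m+1}\circ\hat\varphi\circ\varphi_{m-1}\circ\cdots\circ\varphi_1 .$$

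When the limits exist, we write

$$\hat f_\infty(X)=\lim_{L\to\infty}\frac{\hat f_L(X)}{\|\hat f_L(X)\|_F},\qquad f_\infty(X)=\lim_{L\to\infty}\frac{X_L}{\|X_L\|_F}.$$

### 3.2 Problem Formulation

Let $\mathcal X$ be a countable set of nonzero inputs. Theorem 1 of Huang et al. (2024) claims that some $\alpha^*\in(0,1)$, depending on $D$, has two properties.

- **(C1)** If $\alpha<\alpha^*$, then for every victim and continuously distributed $\hat K,\hat Q$, almost surely $\hat f_\infty(X)$ has identical rows for all $X\in\mathcal X$.
- **(C2)** If $\alpha>\alpha^*$, then some victim admits, for every $\hat K,\hat Q$, an input $X\in\mathcal X$ for which the rows of $\hat f_\infty(X)$ are not all equal.

*For which inputs are these conclusions true, and why?*

## 4 Methodology

We begin with an example. Let $X$ have the two rows $x$ and $-x$, where $x\ne0$. Whatever the weights,

$$P(X)=\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}\ \text{ for some }p\in(0,1),\qquad\text{so}\qquad\varphi(X)=2pX .$$

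Thus $\hat f_\infty(X)=X/\|X\|_F$, and (C1) fails on $\mathcal X=\{X\}$ for every $\alpha$. Likewise, every layer doubles an input with identical rows, so (C2) fails on a domain of such inputs. Both conclusions therefore need a condition on the inputs.

### 4.1 Collapse in Infinitely Deep Transformers

**Input Classes.** Let $H(X)\subset\mathbb R^d$ be the convex hull of the rows of $X$.

- We call $X$ *separated*, for a given victim, if $0\notin H(X_k)$ for some $k\ge0$. An input with $0\notin H(X)$, such as one with linearly independent rows, is separated for every victim.
- We call $X\neq0$ *balanced* if $\Pi X=-X$ for some permutation matrix $\Pi$. The rows $x,-x,0,\dots,0$ give an example for every $n\ge2$.

**Theorem 1.** *Let $\alpha\in(0,1]$, and let $\hat K,\hat Q$ be arbitrary.*

*(1) For every victim and every separated input $X$, the limit $\hat f_\infty(X)$ exists, has identical rows and equals $f_\infty(X)$.*

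*(2) For every victim and every balanced input $X$, no limit point of $\hat f_L(X)/\|\hat f_L(X)\|_F$ has identical rows. For the victim whose weights are all zero, $\hat f_\infty(X)$ exists and has the same rank as $X$.*

**Remark 1:** Appendix A contains the whole proof. Part (1) gives (C1) once the hypothesis $X\ne0$ is strengthened to $0\notin H(X)$, or just to $X$ being separated. It needs neither randomness nor countability. Part (2) gives (C2) once the input may be chosen in $\mathbb R^{n\times d}$, as it is in the original proof. Neither part involves a threshold on $\alpha$.

**Remark 2:** For $n\ge4$ and $d\ge2$, take the rows $\pm e_1,\pm e_2$, padded with zero rows. By part (2), the zero victim gives an output of rank two for every $\alpha$. This refutes the rank-one form of (C1) in Huang et al. (2025).

### 4.2 Prevalence of Separated Inputs

Put $\kappa=D^2/\sqrt{d_Q}$.

**Proposition 1.** *Fix a victim. If $n\le d$ or $20\kappa e^{2\kappa}\le\sqrt n$, then Lebesgue-almost every input is separated.*

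The second condition holds for all $n$ when $\kappa\le1/25$, and for every $D$ once $n$ is large. Under either condition, the conclusion of (C1) holds for every $\alpha$ and all recovered weights, outside a null set of inputs that depends only on the victim. The proof is in Appendix B.1.

### 4.3 Failure of Milder Repairs

One might try to save the original theorem by choosing a special domain, or by deleting a null set of inputs such as the balanced ones. Neither works in general.

**Proposition 2.** *Let $n=2$. For every victim, each nonzero input is either balanced or separated. Hence no domain $\mathcal X$ and no $\alpha^*\in(0,1)$ satisfy both (C1) and (C2).*

**Proposition 3.** *Let $n=3$ and $d=d_Q=1$. For sufficiently large $D$, there are a victim and a nonempty open set of inputs on which $\hat f_\infty(X)=(1,0,-1)^\top/\sqrt2$ for all $\alpha\in(0,1]$ and all $\hat K,\hat Q$.*

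The proofs are in Appendices B.2 and B.3. Theorem 1 uses none of the three propositions.

## 5 Discussions

**Gaps in the Original Proof.** Lemma 2 of Huang et al. (2024) says that each layer doubles the absolute column sums. Its proof treats $P$ as having an orthogonal eigenbasis, which a softmax matrix need not have. For $X=(1,0)^\top$ and $K=Q=d_Q=1$, the column sum changes from $1$ to $\frac32+\frac e{1+e}\ne2$. The main proof also asserts that only a null set of recovered weights gives a zero column sum. For a balanced input, all recovered weights do.

**Origin of the Threshold.** The original argument relies on a bound $|\mathbf 1^\top\hat f_L(X)|\ge\gamma\,2^{(1-\alpha)L}$, where $\mathbf 1$ is the all-ones vector and $\gamma>0$ is independent of $L$. If this bound is assumed, a threshold follows at once. Our Lemma 1 gives $\operatorname{diam}H(\hat f_L(X))\le2^L\rho^{L-1}\operatorname{diam}H(X)$ with $\rho=1-\frac12e^{-2\kappa}$. The normalized rows then differ by $O((2^\alpha\rho)^L)$, which tends to zero for $\alpha<-\log_2\rho$. This threshold comes from the estimate and does not show that anything changes beyond it.

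**Limitations.** For $n\ge3$, we do not classify the inputs that are neither separated nor balanced. Our results concern the idealized model only. They do not contradict the experiments of Huang et al. on trained models of finite depth.

## 6 Conclusion

The transition-layer theorem is false as stated. Its collapse conclusion holds for separated inputs because convex hulls shrink, and its non-collapse conclusion holds for balanced inputs by symmetry. On separated inputs the victim itself collapses to the same limit, so collapse there is not evidence of a failed recovery.

## References

- C. Altafini. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518, 2026.
- U. Biccari, Q. Huang, E. Zuazua. Interior interpretability with attention rollout: contraction and propagation profiles in Transformers. arXiv:2607.22367, 2026.
- *Clustering and trainability thresholds for deep stochastic transformers.* arXiv:2612.46652.
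- R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I. *Theory of Probability and Its Applications*, 1, 1956.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023. arXiv:2305.05465.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. *Bulletin of the AMS*, 62, 2025.
- H. Huang et al. Archilles' Heel in Semi-open LLMs: Hiding Bottom against Recovery Attacks. 2024. Earlier version of arXiv:2410.11182.
- H. Huang, Y. Li, B. Jiang, B. Jiang, L. Liu, Z. Liu, R. Sun, S. Liang. A Middle Path for On-Premises LLM Deployment: Preserving Privacy Without Sacrificing Model Confidentiality. *EMNLP*, 8321–8359, 2025.
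- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024. arXiv:2405.18781.

## A Proof of Theorem 1

### A.1 Model Overview

Write $J=\frac1n\mathbf 1\mathbf 1^\top$. For any weights, $P$ is row-stochastic with positive entries. Hence $I+P$ is strictly diagonally dominant, and so invertible. Every layer therefore preserves rank, and no state is zero.

Each row of $X$ has length at most $\|X\|$. In a victim layer this gives $|S_{ij}|\le\kappa$, so

$$e^{-2\kappa}/n\le P_{ij}\le e^{2\kappa}/n.\tag{1}$$

### A.2 Bound on the Convex Hull

**Lemma 1.** *Every layer satisfies $H(\frac12\varphi(X))\subseteq H(X)$. A victim layer also satisfies $\operatorname{diam}H(\frac12\varphi(X))\le\rho\operatorname{diam}H(X)$, where $\rho=1-\frac12e^{-2\kappa}<1$.*

*Proof.* We have $\frac12\varphi(X)=AX$ with $A=\frac12(I+P)$ row-stochastic, which gives the inclusion. In a victim layer, (1) shows that all entries of $A$ are at least $(1-\rho)/n$. Thus $A=(1-\rho)J+\rho B$ with $B$ row-stochastic. The rows of $JX$ are equal and the rows of $BX$ lie in $H(X)$. So any two rows of $AX$ are within $\rho\operatorname{diam}H(X)$ of each other. $\square$

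### A.3 Proof of Theorem 1

*Proof.* (1) By Lemma 1, the compact sets $H_k=H(2^{-k}X_k)$ are nested and their diameters tend to zero. They shrink to a single point $c$, and $c\neq0$ because $X$ is separated. The recovered model agrees with the victim through layer $m-1$. By the inclusion in Lemma 1, all rows of both $2^{-L}\hat f_L(X)$ and $2^{-L}X_L$ lie in $H_{m-1}$. Since $m\to\infty$, both matrices converge to $\mathbf 1c^\top\ne0$. Normalizing gives

$$\hat f_\infty(X)=f_\infty(X)=\frac{\mathbf 1c^\top}{\sqrt n\,|c|}.$$

(2) Every layer has $P(-X)=P(X)$ and $P(\Pi X)=\Pi P(X)\Pi^\top$. If $\Pi X=-X$, it follows that

$$\Pi\varphi(X)=\varphi(\Pi X)=\varphi(-X)=-\varphi(X).$$

So $\hat f_L(X)$ is balanced, and its rows sum to zero. A limit point of the normalized outputs is then a nonzero matrix whose rows sum to zero, and such rows cannot be identical.

A layer with zero weights is multiplication by $I+J$, which fixes balanced matrices. For the zero victim we therefore have $\hat f_L(X)=\hat\varphi(X)$ for all $L$, and this matrix has the rank of $X$. $\square$

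## B Proofs of the Propositions

### B.1 Proof of Proposition 1

If $n\le d$, almost every input has independent rows and is separated. Now assume $\delta:=\kappa e^{2\kappa}/\sqrt n\le1/20$. Write a victim layer as $\varphi(X)=(I+J)X+E(X)$, where $E(X)=(P(X)-J)X$.

**The nonlinear part is small.** On the cube $[-\kappa,\kappa]^n$, the softmax Jacobian $\operatorname{diag}(p)-pp^\top$ has norm at most $\max_jp_j\le e^{2\kappa}/n$. So for matrices $S,S'$ with entries in $[-\kappa,\kappa]$,

$$\|\operatorname{softmax}S-\operatorname{softmax}S'\|_2\le\frac{e^{2\kappa}}n\|S-S'\|_F\le\frac{e^{2\kappa}}{\sqrt n}\|S-S'\|_2 .$$

Taking $S'=0$ and using $\|S(X)\|_2\le\kappa$ gives $\|P(X)-J\|_2\le\delta$. For nonzero $X,Y$ we also have

$$\|S(X)-S(Y)\|_2\le2\kappa\left\|\frac X{\|X\|}-\frac Y{\|Y\|}\right\|\le\frac{4\kappa\|X-Y\|}{\|X\|}.$$

Since $E(X)-E(Y)=(P(X)-P(Y))X+(P(Y)-J)(X-Y)$, we obtain

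$$\|E(X)-E(Y)\|\le5\delta\|X-Y\|\le\tfrac14\|X-Y\|.\tag{2}$$

**Non-separated inputs grow slowly.** Because $E(X)=(P(X)-J)(I-J)X$, each layer multiplies $\|(I-J)X\|$ by at most $1+\delta$. If $0\in H(X_k)$, the mean $\bar x$ of the rows $x_i$ of $X_k$ satisfies $|\bar x|\le\max_i|x_i-\bar x|\le\|(I-J)X_k\|$. Since $\|JX_k\|=\sqrt n\,|\bar x|$, every non-separated input satisfies

$$\|X_k\|\le(1+\sqrt n)(21/20)^k\|X\|.\tag{3}$$

**Translates move apart quickly.** Let $X$ and $Y=X+\mathbf 1w^\top$ be nonzero, with $w\ne0$. Put $a_k=\|J(X_k-Y_k)\|$ and $b_k=\|(I-J)(X_k-Y_k)\|$. By (2),

$$a_{k+1}\ge2a_k-\tfrac14(a_k+b_k),\qquad b_{k+1}\le b_k+\tfrac14(a_k+b_k).$$

Hence $a_{k+1}-b_{k+1}\ge\frac32(a_k-b_k)$. As $a_0>0=b_0$, we get $\|X_k-Y_k\|\ge(3/2)^ka_0$, so $X$ and $Y$ cannot both satisfy (3).

The separated inputs form an open set. The remaining nonzero inputs thus form a Borel set that meets each coset of $\{\mathbf 1w^\top:w\in\mathbb R^d\}$ at most once. By Fubini's theorem this set is null. $\square$

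### B.2 Proof of Proposition 2

Suppose $X\ne0$ is neither separated nor balanced. Each state has the origin on the segment between its rows. Its rows are therefore $(t+1)s$ and $(t-1)s$ for some $s\ne0$ and $|t|\le1$. Initially $t\neq0$, and after swapping the rows we may assume $t>0$.

Consider one victim layer applied to such a state with $t>0$. Put

$$u=\frac{s^\top QK^\top s}{\sqrt{d_Q}\,\|X\|^2},\qquad a=\tanh(u(1+t)),\qquad b=\tanh(u(1-t)).$$

The identity $P_{i1}-P_{i2}=\tanh\frac{S_{i1}-S_{i2}}2$ shows that $|a|,|b|\le\tanh\kappa$ and that the new rows are $(2t+1+a)s$ and $(2t-1-b)s$. The new parameter is

$$t'=\frac{4t+a-b}{2+a+b}.$$

If $u\ge0$, then $a\ge b$, so $t'\ge2t/(1+\tanh\kappa)$. If $u<0$, concavity of $\tanh$ on $[0,\infty)$ gives $(1-t)|a|\le(1+t)|b|$, that is, $a-b\ge t(a+b)$. Since $-2<a+b\le0$, this yields $t'\ge2t$. So $t$ grows geometrically, contradicting $|t|\le1$.

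Now apply Theorem 1. If $\mathcal X$ contains a balanced input, (C1) fails for every $\alpha$. Otherwise all its inputs are separated for every victim, and (C2) fails for every $\alpha$. $\square$

### B.3 Proof of Proposition 3

Let $\psi_b$ be the layer with $QK=2b$, and let $v=(1,0,-1)^\top$. We find two layers whose alternation makes the direction of $v$ attracting.

**Linearization.** Put

$$p=\frac1{1+2\cosh b},\qquad g=2p\sinh b,\qquad V=1-p-g^2,\qquad r=p(1-bg).$$

Then $\psi_b(v)=(1+g)v$ and $1+g>0$. A perturbation $h=(y,z,y)^\top\in v^\perp$ leaves the norm unchanged to first order. The derivative of the $i$-th output in direction $h$ is therefore

$$h_i+\mathbb E_i[h]+b\,h_i\operatorname{Var}_i(v)+b\,v_i\operatorname{Cov}_i(v,h),$$

where the moments are taken under row $i$ of $P(v)$. For $i=1,3$ we have $\mathbb E_i[h]=y+p(z-y)$, $\operatorname{Var}_i(v)=V$ and $v_i\operatorname{Cov}_i(v,h)=-pg(z-y)$. Row 2 is uniform. So the derivative preserves $v^\perp$ and acts on $(y,z)$ by

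$$M(b)=\begin{pmatrix}2+bV-r&r\\[2pt] \frac23&\frac{4+2b}3\end{pmatrix}=\begin{pmatrix}2&0\\[2pt] \frac23&\frac{4+2b}3\end{pmatrix}+O(|b|e^{-|b|})\quad\text{as }|b|\to\infty .$$

**Choice of weights.** At $b=-2$ we have $|g|>\frac12$, so $r<0$ and $\det M(-2)=-\frac23r>0$. Also $\det M(b)\to-\infty$ as $b\to-\infty$. Hence $\det M(b_0)=0$ for some $b_0<-2$. Next,

$$\operatorname{tr}\big(M(b)M(b_0)\big)=\tfrac29(4+2b_0)\,b+O(1)$$

takes both signs, so it vanishes at some $b_1$. The $2\times2$ matrix $M(b_1)M(b_0)$ has zero trace and zero determinant, so its square is zero. Let the victim alternate $\psi_{b_0},\psi_{b_1}$, which is possible once $D^2\ge2\max(|b_0|,|b_1|)$.

**Attraction.** Each $\psi_b$ is homogeneous of degree one and induces a smooth map $x\mapsto\psi_b(x)/|\psi_b(x)|$ of the unit sphere. This map fixes $\bar v=v/\sqrt2$ and has derivative $M(b)/(1+g)$ there. The first four victim layers together have zero derivative at $\bar v$, so near $\bar v$ they divide the distance to $\bar v$ by at least $16$. Each single layer is Lipschitz on the sphere. Hence there are an open neighborhood $N$ of $\bar v$ and a constant $C$ such that any $j\ge0$ consecutive victim layers send each $x\in N$ to within $C2^{-j}|x-\bar v|$ of $\bar v$.

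Let $X/|X|\in N$. As $L\to\infty$, the normalized state entering the recovered layer tends to $\bar v$. That layer is continuous and fixes $\bar v$, so the normalized state leaving it tends to $\bar v$ too. For large $L$, the remaining layers multiply the distance by at most $C$. Thus $\hat f_\infty(X)=\bar v$. $\square$
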